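# On the Cost in Combinatorial Dimension of Avoiding Degeneracy by Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear program over a polytope with $n$ optional constraints, such that every choice of them gives a unique optimum, determined by at most $D$ of the chosen constraints. For every $D\ge2$ we construct such programs in which every sufficiently small nondegenerate perturbation of the matrix, the right-hand side and the objective raises this number from $D$ to at least $n-3Dn^{1/D}$. The classical $\epsilon$-perturbation, applied in a suitable order, always keeps it below $n-n^{1/D}+2$. Thus, for fixed $D$, the worst-case dimension after the best small perturbation is $n-\Theta(n^{1/D})$.

**Keywords:** linear programming, degeneracy, perturbation, combinatorial dimension, random sampling.

## 1. Introduction

Megiddo and Chandrasekaran [10] showed that the $\epsilon$-perturbation of Charnes [2] removes degeneracy in polynomial time, keeps feasibility and boundedness, and creates no false optimal bases. It is natural to ask whether a perturbation can also keep the *combinatorial dimension* [11], which is the largest number of constraints needed to determine the optimum of a subproblem. This number may be far smaller than the number of variables. It governs random sampling algorithms [3, 6], and some analyses in terms of it assume nondegeneracy [6, 7].

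We show that almost nothing of this parameter can be kept. A problem of dimension two may acquire dimension $n-O(\sqrt n)$ under every small nondegenerate perturbation, even if all the coefficients may be changed. For every fixed $D$ our lower bound is matched, up to the constant in its second term, by the $\epsilon$-perturbation itself (Theorem 4.4). For perturbations which leave the matrix unchanged, we also find the exact worst case for each combinatorial type, and show that the loss can occur on random subproblems.

The closest earlier work concerns abstract LP-type problems. Matoušek and Škovroň [9] proved that removing degeneracy may multiply the dimension by a constant greater than one. Matoušek [8] raised the constant to two, and obtained an unbounded increase for problems in which the value $-\infty$ is allowed. Their bounds apply to every abstract refinement of the problem. Ours apply only to changes of the numerical data, but they are nearly as large as the number of constraints, and all our subproblems have finite optima.

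## 2. Preliminaries

Let $F$ be a set of *fixed* constraints and $H$ a set of $n$ *optional* ones. For $G\subseteq H$ consider the subproblem

$$(P(G))\qquad \begin{array}{ll}\text{Maximize}& c^Ty\\ \text{subject to}& a_i^Ty\le b_i\quad (i\in F\cup G),\end{array}$$

where $y\in\mathbb R^d$. We call this family a *system* if the fixed constraints define a bounded set and every $(P(G))$ has a unique optimal solution $y(G)$. Denote the optimal value by $v(G)$.

Following the terminology of [1], a constraint $h\in G$ *supports* $G$ if $v(G\setminus\{h\})>v(G)$. A set is a *basis* if all its members support it. A minimal subset of $G$ with value $v(G)$ is a basis, and it contains every constraint that supports $G$. Hence the largest size of a basis equals the largest number of constraints supporting one set. This number is the *dimension*. Only optional constraints are counted.

An *$\eta$-perturbation* changes each entry of the $a_i$, $b$ and $c$ by at most $\eta$. Zero entries and fixed constraints may be changed too. If the perturbed $(P(H))$ is feasible, support and dimension are defined from the perturbed optimal values in the same way. The perturbation is *nondegenerate* if no point satisfies more than $d$ constraints with equality. This is the primal nondegeneracy of [10], written for inequalities. The symbol $o(1)$ refers to $\eta\to0$ with the system held fixed, uniformly over all $\eta$-perturbations.

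We use the following theorem of Frankl [4]. Suppose $|W_i|\le p$, $|A_i|\le q$ and $W_i\cap A_i=\emptyset$ for $i=1,\dots,\ell$, while $W_i\cap A_j\ne\emptyset$ for $i<j$. Then $\ell\le\binom{p+q}{q}$.

## 3. What the $\epsilon$-perturbation achieves

For $h\in U\subseteq H$, let $s(U,h)$ be the largest size of a subset of $U$ supported by $h$, or zero if there is none. Denote

$$\kappa=\max_{\emptyset\ne U\subseteq H}\ \min_{h\in U}\ s(U,h).$$

**Proposition 3.1.** *The constraints of any system can be numbered so that, for all sufficiently small $\epsilon>0$, replacing each $b_i$ by $b_i+\epsilon^i$ gives a feasible nondegenerate perturbation of dimension at most $\kappa$.*

*Proof:* Starting from $U=H$, repeatedly remove a member $h$ which minimizes $s(U,h)$. Number the optional constraints $1,\dots,n$ in order of removal, and number the fixed ones after them. Then $s(\{j,\dots,n\},j)\le\kappa$ for every $j\le n$.

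Feasibility is kept because every constraint is relaxed. Any $d+1$ rows satisfy a nontrivial relation $\sum\beta_ia_i=0$. They can be tight together only if $\epsilon$ is a root of the nonzero polynomial $\sum\beta_i(b_i+\epsilon^i)$. Thus the perturbation is nondegenerate for small $\epsilon$.

Let $B\ne\emptyset$ be a basis of the perturbed problem for a sequence of values $\epsilon\to0$, and let $j$ be its smallest member. It suffices to show that $j$ supports $B$ in the given system, since then $|B|\le\kappa$.

Suppose it does not, and put $B'=B\setminus\{j\}$. By uniqueness, $y(B')=y(B)$. Let $y_\epsilon$ be an optimal vertex of the perturbed $(P(B'))$. Along a subsequence these vertices are defined by the same $d$ independent constraints, all numbered above $j$. Hence $y_\epsilon=y_0+O(\epsilon^{j+1})$ for some $y_0$. The point $y_0$ is feasible in $(P(B'))$ and has value at least $v(B')$, so $y_0=y(B)$. For small $\epsilon$ it follows that

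$$a_j^Ty_\epsilon\le b_j+O(\epsilon^{j+1})<b_j+\epsilon^j.$$

So $j$ does not support $B$ in the perturbed problem, a contradiction. ∎

The next estimate is an application of the set-pair method (compare Tuza [12]).

**Proposition 3.2.** *In a system of dimension at most $D$, where $D\ge1$, we have $\kappa<n-n^{1/D}+2$.*

*Proof:* Assume $\kappa\ge1$. Let $U$ attain the maximum defining $\kappa$, and put $p=|U|-\kappa+1$. Every $h\in U$ supports a set $G\subseteq U$ of size at least $\kappa$. The point $y(G\setminus\{h\})$ violates $h$, and it violates at most $p$ members of $U$ altogether.

From these points choose a minimal collection $y_1,\dots,y_\ell$ whose sets $W_i$ of violated members of $U$ cover $U$. Arrange it so that $c^Ty_1\ge\dots\ge c^Ty_\ell$. Note that $y_j=y(U\setminus W_j)$. By minimality, some $h_j\in W_j$ belongs to no other $W_i$.

Let $B_j$ be a minimal subset of $(U\setminus W_j)\cup\{h_j\}$ with the same value as that set. Then $|B_j|\le D$. By uniqueness, $v(B_j)<c^Ty_j$, and so $h_j\in B_j$. For $i<j$, the point $y_i$ has value greater than $v(B_j)$, so it violates a member of $B_j$. That member is not $h_j$.

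Frankl's theorem therefore applies to the sets $W_j$ and $A_j=B_j\setminus\{h_j\}$. It gives

$$|U|\le p\ell\le p\binom{p+D-1}{D-1}<(p+1)^D.$$

Hence $\kappa<|U|-|U|^{1/D}+2$, and the right-hand side is nondecreasing in $|U|$. ∎

In particular, dimension one can always be kept. For $D\ge2$ the estimate is only slightly better than the trivial bound $n$. We show next that it is essentially the best possible.

## 4. An example and its consequences

Let $D\ge2$, $r=D-1$ and $k\ge2$, and put

$$I=\{\pm1,\pm3,\dots,\pm(2k-1)\}.$$

As $u$ ranges over $I^r$, the vector $(|u_1|,\dots,|u_r|)$ takes $k^r$ values. Let $E$ be a finite set partitioned into blocks indexed by these values. Blocks may be empty, but at least two must be nonempty. Write $E_u$ for the block associated with $u$, so that each block is associated with $2^r$ points. Denote

$$n=|E|+r(2k-1),\qquad K=120kn.$$

The variables are $x_1,\dots,x_r$, a variable $t$, and, for each $u\in I^r$, the variables $\lambda_u$ and $z_{ug}$ $(g\in E\setminus E_u)$. Let $w$ be the vector of all the $\lambda$'s and $z$'s, and abbreviate

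$$Z_u=\sum_g z_{ug},\qquad \mu_u=\lambda_u+Z_u.$$

The problem is to maximize

$$\sum_u(2\lambda_u+Z_u)-\sum_jx_j-3t$$

subject to

$$w\ge0,\qquad t\ge0,\qquad t+\sum_u\mu_u\le1,\qquad x_j\le4k+2\quad(1\le j\le r),\tag{1}$$

$$x_j\ge2i+3\sum_{u:\,u_j\ne i}\mu_u\qquad(1\le j\le r,\ i\in I),\tag{2}$$

$$\sum_{u:\,g\in E_u}(K\lambda_u+Z_u)+K\sum_{u:\,g\notin E_u}z_{ug}\le t\qquad(g\in E).\tag{3}$$

We refer to the constraints (2) as *thresholds* $(j,i)$, and identify the constraints (3) with the members of $E$. The constraints (1) and the thresholds with $i=-(2k-1)$ are fixed. The remaining $n$ constraints are optional.

**Proposition 4.1.** *This is a system of dimension at most $D$.*

*Proof:* Given $G$, define $u=u(G)$ by letting $u_j$ be the largest $i$ with $(j,i)\in F\cup G$. By the thresholds $(j,u_j)$, the objective is at most

$$-2\sum_ju_j+2\lambda_u+Z_u-\sum_{u'\ne u}\mu_{u'}-3t.\tag{4}$$

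If $G\cap E_u=\emptyset$, take $x=2u$, $\lambda_u=1$ and all other variables zero. This point is feasible, since consecutive values of $2i$ differ by four. By (1) and (4) it is the unique optimum.

If $G\cap E_u\ne\emptyset$, then (3) gives $\mu_u\le t$. By (4), the unique optimum is now $x=2u$, $w=0$, $t=0$.

Thus the optimum depends only on $u(G)$ and on whether $G$ meets $E_{u(G)}$. So $G$ is supported by at most $r$ thresholds and one member of $E$. ∎

Here is the idea of the lower bound. Suppose $h$ is the only member of $E_u$ in a subproblem, and the perturbation leaves it more room than some other constraint. That room is used by the variables $z_{ug}$, and each of them is then stopped by its own constraint $g$. A change of the matrix can make the room depend on $x$, but only affinely. Since every block is associated with points on all sides of the origin, such a dependence cannot protect all the blocks.

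**Proposition 4.2.** *For all sufficiently small $\eta$, every $\eta$-perturbation of this system is feasible, and every nondegenerate one has dimension at least $|E|-\max_u|E_u|+1$.*

*Proof:* All the constraints hold strictly when $t=\frac12$, $x_j=4k+1$ and $w$ is positive and small. Every point other than $y(G)$ on the segment from this point to $y(G)$ is therefore feasible in the perturbed $(P(G))$ once $\eta$ is small enough. The perturbed feasible sets are uniformly bounded, and their limit points are feasible in $(P(G))$. Consequently,

$$\text{every optimal solution of the perturbed }(P(G))\text{ equals }y(G)+o(1).\tag{5}$$

We first normalize the perturbation. Take the slacks of the perturbed constraints $w\ge0$ and $t\ge0$ as new variables $w$ and $t$, keeping $x$. Then scale each constraint (3) so that the coefficient of $t$ has its original value. These operations change the coefficients by $o(1)$ and affect neither support nor degeneracy. We may thus assume that $w\ge0$ and $t\ge0$ are unperturbed, and that (3) reads

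$$\alpha_g^Tw-t\le\epsilon_g(x)\qquad(g\in E).$$

Here $\alpha_g$ is within $o(1)$ of the original coefficient vector, and $\epsilon_g$ is an affine function with coefficients $o(1)$.

Next we choose the subproblem. Let $X=[-4k,4k]^r$, $C=[-2,2]^r$ and

$$\sigma=\max_{g,g'\in E}\ \max_{x\in X}|\epsilon_g(x)-\epsilon_{g'}(x)|.$$

We claim that $\sigma>0$. Impose $w=0$, equality in one constraint (3), and equality in the $r$ upper bounds on $x$. These $d$ equations are independent before the perturbation, so they have a solution after it. If $\sigma=0$, all the constraints (3) are tight at this solution, contrary to nondegeneracy.

By the triangle inequality, there are two members of $E$, in different blocks, for which the difference $\psi$ of the corresponding functions satisfies $\max_X|\psi|\ge\sigma/2$. The maximum of $|\psi|$ on $[-a,a]^r$ is $|\psi(0)|+a\|\nabla\psi\|_1$. Hence

$$\max_C|\psi|\ge\frac{\sigma}{4k},\qquad\|\nabla\psi\|_1\le\frac{\sigma}{4k}.$$

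Name the two members $h$ and $g_0$ so that $\psi=\epsilon_h-\epsilon_{g_0}$ is at least $\sigma/(4k)$ somewhere in $C$. The convex hull of the points $2u$ with $h\in E_u$ contains $C$. So we can fix $u$ with $h\in E_u$ and $\psi(2u)\ge\sigma/(4k)$. Then

$$\epsilon_h(x)-\epsilon_{g_0}(x)\ge\frac{\sigma}{8k}\qquad\text{whenever }\|x-2u\|_\infty\le\tfrac12.\tag{6}$$

Put $J=\{h\}\cup(E\setminus E_u)$, and note that $g_0\in J$. Let $G$ consist of $J$ and those thresholds $(j,u_j)$ which are optional. We show that every member of $J$ supports $G$ in the perturbed problem.

Let $(x^*,w^*,t^*)$ be an optimal solution of the perturbed $(P(G))$, and take any optimal dual solution. By (5), the primal solution is $(2u,0,0)+o(1)$. Only the constraints $w\ge0$, $t\ge0$, the thresholds $(j,u_j)$ and the members of $J$ can be tight there. Denote the multipliers of these thresholds by $\pi_j$, and those of $J$ by $\rho_g$.

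With $S=1+\sum\pi_j+\sum\rho_g$, the dual constraints belonging to $x_j$ and $t$ give $\pi_j=1+o(1)S$ and $\sum\rho_g\le3+o(1)S$. Thus $S$ is bounded, and

$$\pi_j=1+o(1),\qquad\sum_{g\in J}\rho_g\le3+o(1).$$

The dual constraints belonging to $w$ have the form

$$\sum_{g\in J}\rho_g\alpha_g\ge\gamma,\tag{7}$$

where $\gamma$ is the objective vector of $w$ less the contribution of the thresholds. Its entry is $2+o(1)$ for $\lambda_u$, is $1+o(1)$ for each $z_{ug}$, and is at most $-1+o(1)$ for every other variable.

Let $\rho'\ge0$ be any vector which satisfies (7) and has the same sum as $\rho$. Complementary slackness and primal feasibility give

$$\sum\rho_g\epsilon_g(x^*)=\gamma^Tw^*-t^*\sum\rho_g\le\sum\rho'_g(\alpha_g^Tw^*-t^*)\le\sum\rho'_g\epsilon_g(x^*).\tag{8}$$

Suppose $\rho_h\ge\frac12$, and let $\delta=1/(40kn)$. Form $\rho'$ by moving $\frac14$ from $\rho_h$ to $\rho_{g_0}$, and then moving a further $\delta$ from $\rho_h$ to each of the other members of $J$. Every entry of $\rho'$ is at least $\delta$.

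The original coefficients of $w$ in (3) are nonnegative. Moreover, $\lambda_u$ has coefficient $K$ in constraint $h$, and $z_{ug}$ has coefficient $K$ in constraint $g\in J$. Since $K\delta=3$, the vector $\sum\rho'_g\alpha_g$ is at least $3-o(1)$ in these coordinates and at least $-o(1)$ in the others. Hence $\rho'$ satisfies (7). But by (6),

$$\sum(\rho'_g-\rho_g)\epsilon_g(x^*)\le-\frac{\sigma}{32k}+n\delta\sigma=-\frac{\sigma}{32k}+\frac{\sigma}{40k}<0,$$

which contradicts (8).

Therefore $\rho_h<\frac12$. The coordinates of (7) belonging to $\lambda_u$ and $z_{ug}$ say that

$$K\rho_h\ge2-o(1),\qquad\rho_h+K\rho_g\ge1-o(1)\quad(g\in J\setminus\{h\}).$$

So every member of $J$ has a positive multiplier in every optimal dual solution. If some $g\in J$ did not support $G$, an optimal dual solution for $G\setminus\{g\}$ would give one for $G$ with $\rho_g=0$. Hence all of $J$ supports $G$. ∎

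Taking $D=k=2$ and two blocks of size $q$, we see that the loss can be linear in the number of variables as well.

**Corollary 4.3.** *For every $q\ge1$ there is a system of dimension at most two, with $4q+6$ variables and $O(q)$ constraints in all, whose sufficiently small nondegenerate perturbations all have dimension at least $q+1$.*

We can now state the main result.

**Theorem 4.4.** *Let $D\ge2$ be fixed and let $n>3Dn^{1/D}$.*

(i) *Every system with $n$ optional constraints and dimension at most $D$ has arbitrarily small feasible nondegenerate perturbations, of the right-hand side alone, with dimension less than $n-n^{1/D}+2$.*

(ii) *There is such a system for which every sufficiently small nondegenerate perturbation of the matrix, the right-hand side and the objective has dimension at least $n-3Dn^{1/D}$. It has $O(n^{2-1/D})$ variables and constraints, and integer coefficients of absolute value $O(n^{1+1/D})$.*

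*Proof:* Part (i) follows from Propositions 3.1 and 3.2. For (ii), take $k=\lceil n^{1/D}\rceil$ and $|E|=n-r(2k-1)$. Since $|E|\le k^D$, the $k^r$ blocks can be given size at most $k$. Also,

$$|E|-k=n-(2D-1)k+D-1\ge n-3Dn^{1/D}>0.$$

So at least two blocks are nonempty, and Propositions 4.1 and 4.2 apply. ∎

**Remark 4.5.** The loss in this example is due to changing numbers. Number the members of $E$, and assign to $G$ the lexicographically ordered triple

$$\bigl(-v(G),\ u(G),\ \max(G\cap E_{u(G)})\bigr),$$

with $\max\emptyset=0$. Adding a constraint never decreases the triple, and whether it increases it depends only on the triple and the constraint. Each triple that occurs is attained by a unique minimal set, of size at most $D$. This is a nondegenerate abstract refinement in the sense of [9], with no increase in dimension.

## 5. Perturbations which leave the matrix unchanged

The perturbations in [10] affect only $b$ and $c$. Within this class, $\kappa$ is exactly the best bound that can be deduced from the relation "$h$ supports $G$". The construction starts from the representation of a problem by the ordered list of its optima, as in [5].

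**Proposition 5.1.** *For every system there is another, with the same set $H$ and the same support relation, which has the following property. For every sufficiently small feasible nondegenerate perturbation of $b$ and $c$, there are numbers $\epsilon_g$ $(g\in H)$ such that, if $h$ supports $G$ before the perturbation, then every $g\in G$ with $\epsilon_g\le\epsilon_h$ supports $G$ after it. In particular, the perturbed dimension is at least $\kappa$.*

*Proof:* List the distinct points $y(G)$ as $y_1,\dots,y_N$, in nonincreasing order of value. If $N=1$, no constraint supports any set, so assume $N\ge2$. Let $V_p$ be the set of optional constraints violated by $y_p$, and let $f(G)$ be the least $p$ with $V_p\cap G=\emptyset$. By uniqueness, $V_N=\emptyset$ and $y(G)=y_{f(G)}$. Thus $h$ supports $G$ if and only if $f(G\setminus\{h\})<f(G)$.

The new system has variables $\lambda_p$ and $z_{gp}$, for $1\le p<N$ and $g\in H$:

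$$\begin{array}{ll}\text{Maximize}&3n\sum_p(N-p)\lambda_p+\sum_{g,p}z_{gp}\\[2pt]
\text{subject to}&\sum_p\lambda_p\le1,\qquad0\le z_{gp}\le\lambda_p,\qquad z_{gp}\le1-\lambda_p,\\[2pt]
&\sum_{p:\,g\in V_p}\lambda_p+N\sum_pz_{gp}\le0\qquad(g\in H).\end{array}$$

Only the last line is optional.

Write $f=f(G)$. A feasible solution for $G$ has $\lambda_p=0$ for $p<f$. If $f=N$, it is the origin. If $f<N$, then $\sum z_{gp}\le2n(1-\lambda_f)$, so its value is at most $3n(N-f)-n(1-\lambda_f)$. The unique optimum then has $\lambda_f=1$ and all other variables zero. In both cases the optimal value is $3n(N-f)$, so the support relation is unchanged.

Now perturb $b$ and $c$. After translating the variables by $o(1)$, we may assume that the constraints $0\le z_{gp}\le\lambda_p$ have become

$$0\le z_{gp}\le\lambda_p+\beta_{gp},\qquad\text{where }\min_g\beta_{gp}=0\text{ for each }p.$$

These imply $\lambda_p\ge0$. Let $\epsilon_g$ be the right-hand side of the optional constraint $g$ in the new coordinates. Feasibility gives $\epsilon_g\ge0$. At least $(N-1)(n+1)=d$ fixed constraints are tight at the origin, so nondegeneracy gives $\epsilon_g>0$. The original optimum, multiplied by $1-o(1)$, remains feasible. Hence (5) holds here too.

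Let $h$ support $G$ before the perturbation, and put $p=f(G\setminus\{h\})<f$. Then $V_p\cap G=\{h\}$. Consider an optimal solution of the perturbed $(P(G))$. Raise $\lambda_p$ by a small $\theta>0$ and, if $f<N$, lower $\lambda_f$ by $\theta$. By (5), this violates no constraint except possibly $h$, and it gains at least $(3n-o(1))\theta$. Thus $h$ is tight.

Also, $z_{hq}=0$ for all $q$. Otherwise, lowering $z_{hq}$ by $\theta/N$ would make the same move feasible and still profitable. It follows that

$$\sum_{q:\,h\in V_q}\lambda_q=\epsilon_h.$$

This sum has at most $N-1$ terms and omits $q=f$. So some $q\ne f$ has $\lambda_q>\epsilon_h/N$. If $g\in G$ and $\epsilon_g\le\epsilon_h$, then

$$z_{gq}\le\epsilon_g/N<\lambda_q=o(1).$$

Once $g$ is dropped, $z_{gq}$ can be raised, and the value increases. Hence $g$ supports $G$.

For the last assertion, let $U$ attain $\kappa$ and let $h\in U$ maximize $\epsilon_h$. Apply what we have proved to a largest subset of $U$ supported by $h$. ∎

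The loss is not confined to exceptional subproblems.

**Corollary 5.2.** *For $k\ge2$ and $n=k^2+2k-1$ there is a system of dimension two, with $n$ optional constraints and $O(n^{3/2})$ variables, which has the following property. Let $G$ contain each optional constraint independently with probability $1/k$.*

(i) *The expected number of constraints violated by $y(G)$ is at most $2(k-1)$.*

(ii) *Fix any sufficiently small feasible nondegenerate perturbation of $b$ and $c$. The expected number of constraints violated by an optimum of the perturbed $(P(G))$ is at least $(k-1)^2/15$.*

*Proof:* Apply Proposition 5.1 to the system of Section 4 with $D=2$ and $k$ blocks of size $k$. Here $N=4k$.

A constraint $g\notin G$ is violated by every optimum for $G$ if and only if it supports $G\cup\{g\}$. As in the sampling lemma [6], the expected number of such constraints is therefore $k-1$ times the expected number of constraints supporting $G$. This proves (i).

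There are $k^3(k-1)/2$ unordered pairs of members of $E$ lying in different blocks. Write each as $(g,h)$ with $\epsilon_g\le\epsilon_h$, and let $u$ be the positive member of $I$ with $h\in E_u$. Consider the event

$$u(G)=u,\qquad G\cap E_u=\{h\},\qquad g\in G.$$

The three conditions are independent. Since $(1-1/k)^{k-1}\ge1/e$, their probabilities are at least $1/(ek)$, $1/(ek)$ and $1/k$.

In this event $h$ supports $G$ before the perturbation, so $g$ supports $G$ after it. For fixed $g$, the events belonging to different $h$ are disjoint. Thus the expected number of supporting constraints is at least $(k-1)/(2e^2)\ge(k-1)/15$, and (ii) follows. ∎

In this system a sample of about $\sqrt n$ constraints leaves $O(\sqrt n)$ constraints violated on average before the perturbation, and a constant fraction of all of them after it.
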